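# Logarithmic Regret for Self-Tuning Regulators without the Positive Real Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive control and prediction for linear systems with unknown coefficients and moving-average noise. The convergence theory of extended least squares requires a strict positive real condition on the unknown noise polynomial, and the method can fail without it. We give a least-squares recursion with fixed memory that retains the classical guarantees for every stable noise polynomial, under arbitrary feedback. It uses only upper bounds on the orders. The algorithm is arranged so that the unknown value function of the estimation error cancels from the update, and hence never has to be learned. For multivariable minimum-phase plants with unit delay, unknown input gain and sub-Gaussian noise, the resulting regulator tracks any bounded reference with regret $O(\log T)$ almost surely, without probing or identifiability assumptions. The same estimator learns the Kalman predictor of a non-explosive system with regret $O(\log T)$. Under persistent excitation it remains consistent when the noise polynomial has zeros on the unit circle.

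## 1. Introduction

Minimum-variance control is the linear–quadratic (LQ) problem in which only the output error is penalized. For a known minimum-phase plant the solution is explicit: choose the input that makes the predicted output equal to the reference. When the plant is unknown, the self-tuning regulator of Åström and Wittenmark (1973) applies this rule to a predictor fitted online.

With colored noise, the optimal predictor involves past disturbances, which are not observed. Extended least squares (ELS) replaces them by its own residuals, so that estimation errors feed back into the regressors. The convergence theory of ELS (Ljung, 1977; Solo, 1979; Lai and Wei, 1986; Chen and Guo, 1986) controls this loop through the *strict positive real* (SPR) condition

$$C(e^{i\omega})^{-1}+\big(C(e^{i\omega})^{-1}\big)^{*}-I\succ0\quad\text{for all }\omega, \tag{1.1}$$

where $C$ is the noise polynomial. The stability and optimality proof of Guo and Chen (1991) assumes (1.1), and the gradient regulator of Goodwin, Ramadge and Caines (1981) needs a related condition.

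Condition (1.1) is equivalent to $\sup_\omega\|C(e^{i\omega})-I\|<1$. It thus restricts the very object that is being estimated. It cannot simply be dropped, because ELS may then fail to converge (Ljung, Söderström and Gustavsson, 1975). This leaves a long-standing question. *Can a recursion with fixed memory retain the guarantees of ELS in closed loop, assuming only that $C$ is stable?*

Several ways around (1.1) are known, each at a price. Overparameterization (Shah and Franklin, 1982; Moore, Niedźwiecki and Xia, 1990) needs prior information on the zeros of $C$. Following Hannan and Rissanen (1982), Guo and Huang (1989) and Huang and Guo (1990) estimate the noise by autoregressions whose order tends to infinity. Chen (2010) gives a recursive moment method for stable systems in open loop. Lai and Ying (1991) supervise a maximum likelihood recursion by an auxiliary consistent estimator, using probing inputs. To our knowledge, the question as stated has remained open.

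A second question concerns regret. The order $\log T$ cannot be improved in general, even for white Gaussian noise (Lai, 1986). Under (1.1), with known input gain and Gaussian noise, the bound of Guo and Chen (1991) is $O(T^\varepsilon)$ for every $\varepsilon>0$. Logarithmic rates have been obtained under further conditions, such as probing or identifiability (Lai and Ying, 1991; Guo, 1995). The recent work of Liu (2026) on unknown input gains treats white noise. For online Kalman prediction, Tsiamis and Pappas (2023) and Ghai et al. (2020) obtain polylogarithmic regret, sharpened to $O(\log^3T)$ by Qian and Zheng (2025). These methods regress on a growing window of past outputs.

Our starting point is an observation of Huang, Jia and Zhou (2025) on actor–critic learning. In their scalar LQ problem, the critic enters the mean update of the actor only as a positive factor. It can therefore be frozen at a wrong value without harming convergence. We apply this principle to prediction. The actor is the predictor, and the critic is the quadratic form that measures the total future effect of a present estimation error. We arrange the data so that this critic, now a matrix, factors out of the update. The algorithm runs with the identity in its place, while the proof uses the true one.

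**Main Contributions.**

1. We remove (1.1) with a recursion of fixed dimension that has no tuning constants, projections or stability tests. It satisfies the three basic estimates of ELS theory under arbitrary feedback (Theorem 4.1).
2. We construct a self-tuning regulator with regret $O(\log T)$ for sub-Gaussian noise (Theorem 4.2). The plant may be multivariable, unstable and overparameterized, and its input gain is unknown. To our knowledge, this rate is new at this level of generality even under (1.1).
3. We obtain regret $O(\log T)$ against the Kalman predictor with fixed memory (Theorem 4.3). We also prove consistency when $C$ has zeros on the unit circle (Theorem 4.5).

Several tools are borrowed. An unknown Lyapunov matrix that appears only in the proof is used for deterministic identifiers with full state measurement by Ioannou and Sun (1996, Chapter 4). Our least-squares estimates follow Lai and Wei (1982), and our stability argument adapts that of Guo and Chen (1991). Correcting an estimate along the columns of its covariance matrix goes back to Lozano-Leal and Goodwin (1985). The Cayley–Hamilton step in Theorem 4.3 follows Tsiamis and Pappas (2023).

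Section 2 sets up the problem and Section 3 develops the algorithm. Section 4 contains the main results, Section 5 works through an example, and Section 6 concludes. Auxiliary lemmas are in the appendix.

## 2. Problem Formulation and Preliminaries

### 2.1 Classical Minimum-Variance Control

On a probability space with filtration $(\mathcal F_t)_{t\ge0}$, consider the system

$$y_t=\sum_{i=1}^nA_iy_{t-i}+\sum_{i=1}^nB_iu_{t-i}+w_t+\sum_{i=1}^qC_iw_{t-i},\qquad t\ge1. \tag{2.1}$$

Here $y_t,w_t\in\mathbb R^m$, the input $u_t$ is $\mathcal F_t$-measurable, and all initial values are $\mathcal F_0$-measurable. Inputs and outputs are observed, while the noise is not. The coefficients are unknown and may vanish, so $n,q\ge1$ are only upper bounds on the orders. Write $C(z)=I+\sum_iC_iz^i$ and $B(z)=\sum_iB_iz^{i-1}$. We use the following assumptions.

- **(A1)** $w_t$ is $\mathcal F_t$-measurable, $\mathbb E[w_t\mid\mathcal F_{t-1}]=0$, and $\mathbb E[|w_t|^\beta\mid\mathcal F_{t-1}]\le\bar w$ for some constants $\beta>2$ and $\bar w<\infty$.
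- **(A2)** $\det C(z)\ne0$ for $|z|\le1$.
- **(A3)** $u_t\in\mathbb R^m$, and $\det B(z)\ne0$ for $|z|\le1$.

Assumption (A3) is needed only for control. It implies that $B_1$ is invertible.

Let $y_t^*$ be a bounded reference, known at time $t-1$. A controller that knew the conditional mean of the output could achieve $y_t-y_t^*=w_t$. The regret is therefore

$$\mathrm{Reg}(T)=\sum_{t=1}^T|y_t-y_t^*-w_t|^2 .$$

By Lemma A.1, the excess cost $\sum_{t\le T}(|y_t-y_t^*|^2-|w_t|^2)$ is $O(1+\mathrm{Reg}(T))$.

We measure the peaks of the noise by

$$b_T=\max_{1\le t\le T}\Big(1+\frac{|w_t|^2}{\log(e+t)}\Big),\qquad b_0=1.$$

Under (A1), Markov's inequality and the Borel–Cantelli lemma give $b_T=O(T^{2/\beta})$ almost surely. They give $b_T=O(1)$ if the noise is sub-Gaussian, meaning that $\sup_t\mathbb E e^{\alpha|w_t|^2}<\infty$ for some $\alpha>0$.

### 2.2 Regression with Colored Noise

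For estimation we work with the more general model

$$y_t=\Theta\psi_t+w_t+\sum_{i=1}^qC_iw_{t-i}, \tag{2.2}$$

where $\psi_t\in\mathbb R^p$ is any observed $\mathcal F_{t-1}$-measurable vector. System (2.1) is the case $\psi_t=(u_{t-1},\dots,u_{t-n},y_{t-1},\dots,y_{t-n})$. Tuples of vectors denote stacked columns. Set

$$\theta^*=[\Theta,C_1,\dots,C_q],\qquad r_t=e+t+\sum_{s=1}^t(|y_s|^2+|\psi_s|^2),\qquad \ell_t=\log r_t .$$

### 2.3 Least Squares

Every stage of the algorithm uses the same routine. Take targets $v_k$, regressors $x_k$ and penalties $1=\mu_0\le\mu_1\le\cdots$. Define

$$P_k=\Big(\mu_kI+\sum_{i=1}^kx_ix_i^\top\Big)^{-1},\qquad M_k=\Big(\sum_{i=1}^kv_ix_i^\top\Big)P_k, \tag{2.3}$$

$$g_k=x_k^\top P_{k-1}x_k,\qquad \hat\nu_k=\frac{v_k-M_{k-1}x_k}{1+g_k}. \tag{2.4}$$

We call $M_k$ the estimate and $\hat\nu_k$ the residual. For constant penalties, $\hat\nu_k$ is the usual a posteriori residual $v_k-M_kx_k$. Only the two sums in (2.3) need to be stored.

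Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\rho(\cdot)$ the spectral radius. The letter $c$ and the constants in $O(\cdot)$ are almost surely finite and independent of time. They may depend on the model and the sample path.

## 3. A Learning Algorithm with a Frozen Critic

### 3.1 Blocking

Let block $k\ge1$ consist of the times $(k-1)q+1,\dots,kq$. Let $\zeta_k$ stack the pairs $(\psi_t,y_t)$ of this block in chronological order, and let $W_k$ stack its noises. Put $W_0=(w_{1-q},\dots,w_0)$.

Set $C_0=I$, and $C_i=0$ for $i\notin\{0,\dots,q\}$. Let $\mathcal C_0$ and $\mathcal C_1$ be the $q\times q$ block matrices with $(i,j)$ blocks $C_{i-j}$ and $C_{q+i-j}$, respectively. Then $\mathcal C_0$ is block lower triangular with identity diagonal. Stacking (2.2) gives

$$L\zeta_k=W_k-FW_{k-1},\qquad L=\mathcal C_0^{-1}\big(I_q\otimes[-\Theta,\ I]\big),\qquad F=-\mathcal C_0^{-1}\mathcal C_1 . \tag{3.1}$$

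The matrix $F$ maps $q$ consecutive values of a solution of $v_t+\sum_{i=1}^qC_iv_{t-i}=0$ to the next $q$ values. It is therefore the $q$-th power of the block companion matrix, whose nonzero eigenvalues are the reciprocals of the zeros of $\det C$. Thus (A2) gives $\rho(F)<1$.

### 3.2 Freezing the Critic

**Stage 1.** Set $\mathcal E_0=0$. Run (2.3)–(2.4) with target $\zeta_k$, regressor $\mathcal E_{k-1}$ and penalty 1, and call the residual $\mathcal E_k$.

This is ELS for a first-order moving average, fitted to the whole block, inputs included. That model is generally false for $\zeta_k$. It is true for the unknown linear image $L\zeta_k$, and this will suffice. With $\Delta_k=L\mathcal E_k-W_k$, equation (3.1) reads

$$L\zeta_k=-FL\,\mathcal E_{k-1}+F\Delta_{k-1}+W_k. \tag{3.2}$$

An error $\Delta$ is thus passed to the next block as $F\Delta$. Its total cost is the value function $\Delta^\top Y\Delta$, where

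$$Y=\sum_{j\ge0}(F^j)^\top F^j,\qquad F^\top YF=Y-I. \tag{3.3}$$

The true critic for the fit of $\zeta_k$ is therefore the weight $L^\top YL$, which depends on all the unknown coefficients. Stage 1 uses the weight $I$ instead. Nothing is lost, because all coordinates share one regressor, so a weight only multiplies the normal equations from the left. We use this fact in the following form, which is immediate from (2.3)–(2.4):

$$\text{for fixed regressors and any matrix }N,\text{ the targets }Nv_k\text{ have residuals }N\hat\nu_k. \tag{3.4}$$

Ordinary ELS has no such cancellation when $q>1$. Its error state consists of $q$ lagged errors, and each step fits only the newest one.

### 3.3 Noise and Parameter Estimation

Stage 1 recovers the noise only up to the unknown map $L$. Two further regressions remove this map.

**Stage 2.** For $t=(k-1)q+j$ with $1\le j\le q$, let $\zeta_k^{(j)}$ be the part of $\zeta_k$ that precedes $y_t$. It ends with $\psi_t$. For each $j$, run a separate copy of (2.3)–(2.4), indexed by $k$, with target $y_t$, regressor $(\zeta_k^{(j)},\mathcal E_{k-1})$ and penalty 1. Call the residual $\hat w_t$, and put $\hat w_t=0$ for $t\le0$.

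**Stage 3.** Run (2.3)–(2.4), indexed by $t$, with target $y_t$ and with regressor and penalty

$$\varphi_t=(\psi_t,\hat w_{t-1},\dots,\hat w_{t-q})\in\mathbb R^D,\qquad \mu_t=2^{\lceil\log_2\ell_t\rceil},$$

where $D=p+qm$. Call the estimate $\theta_t$.

From here until the appendix, $P_t$, $g_t$ and $\mu_t$ refer to Stage 3. Note that $\ell_t\le\mu_t<2\ell_t$ and $\mu_tP_t\preceq I$. The slowly growing penalty is what turns the estimates of Theorem 4.1 into logarithmic regret.

### 3.4 Control Law

For (2.1), write $\varphi_{t+1}=(u_t,\varphi'_{t+1})$. Let $J$ consist of the first $m$ columns of $I_D$, so that $\theta^*J=B_1$. Take a measurable polar decomposition $\theta_tJ=U_tH_t$, with $U_t$ orthogonal and $H_t\succeq0$. Define

$$\hat\theta_t=\theta_t+\mu_tU_tJ^\top P_t,\qquad Q_t=\mu_tJ^\top P_tJ\succ0.$$

The matrix $\hat\theta_tJ=U_t(H_t+Q_t)$ is invertible. We can therefore define $u_t$ as the unique solution of

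$$\hat\theta_t\varphi_{t+1}=y_{t+1}^*. \tag{3.5}$$

### 3.5 Block-ELS Algorithm

> **Algorithm 3.1.** *Input:* the order bounds $n$ and $q$.
>
> Initialize all sums and $\mathcal E_0$ at zero. For control, choose $u_0$ by (3.5). For $t=1,2,\dots$:
>
> 1. Observe $y_t$ and compute $\hat w_t$ by Stage 2.
> 2. If $t=kq$, compute $\mathcal E_k$ by Stage 1.
> 3. Update $\mu_t$, $P_t$ and $\theta_t$ by Stage 3.
> 4. For control, choose $u_t$ by (3.5). For prediction, output $\theta_t\varphi_{t+1}$.

The number of stored variables and the work per step are bounded independently of $t$.

## 4. Regret Analysis

### 4.1 Convergence of $\theta_t$

Define the prediction error and the weighted parameter error by

$$e_t=y_t-w_t-\theta_{t-1}\varphi_t,\qquad V_t=\operatorname{tr}\big[(\theta_t-\theta^*)P_t^{-1}(\theta_t-\theta^*)^\top\big].$$

Let $\varphi_t^0=(\psi_t,w_{t-1},\dots,w_{t-q})$, and let $\lambda_T$ be the smallest eigenvalue of $\sum_{t\le T}\varphi^0_t\varphi_t^{0\top}$.

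**Theorem 4.1.** *Consider model (2.2) under (A1) and (A2). Almost surely,*

*(a)* $\displaystyle\sum_{t\le T}|\hat w_t-w_t|^2=O(\ell_T)$;

*(b)* $\displaystyle V_T+\sum_{t\le T}\frac{|e_t|^2}{1+g_t}=O(\ell_T)$;

*(c)* $\displaystyle\|\theta_T-\theta^*\|^2=O\Big(\frac{\ell_T}{\ell_T+\lambda_T}\Big)$.

*Proof.* We follow the three stages.

*Stage 1.* Let $S=Y^{1/2}$. By (3.4), $SL\mathcal E_k$ is the residual for the targets $SL\zeta_k$ with regressors $\mathcal E_{k-1}$. By (3.2), these targets satisfy the hypotheses of Lemma A.2(b) with

$$\mathcal G_k=\mathcal F_{kq},\qquad M=-SFL,\qquad d_k=SF\Delta_{k-1},\qquad \nu_k=SW_k.$$

The residual minus the noise is $S\Delta_k$. Lemma A.2(a), applied to Stage 1 itself, gives

$$\sum_{k\le K}|\mathcal E_k|^2\le\sum_{k\le K}|\zeta_k|^2\le r_{Kq}.$$

By (3.3), $|SF\Delta|^2\le\varrho|S\Delta|^2$ with $\varrho=1-1/\|Y\|<1$. Hence (A.3) yields, for each $\varepsilon>0$,

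$$\sum_{k=1}^K|S\Delta_k|^2\le(1+\varepsilon)\varrho\sum_{k=0}^{K-1}|S\Delta_k|^2+O(\ell_{Kq}).$$

Choose $\varepsilon$ with $(1+\varepsilon)\varrho<1$. Since $Y\succeq I$, we obtain

$$\sum_{k=0}^K|\Delta_k|^2=O(\ell_{Kq}). \tag{4.1}$$

*Stage 2.* Fix $j$ and let $t=(k-1)q+j$. The matrix $\mathcal C_0^{-1}$ is block lower triangular with identity diagonal. So the $j$-th block of $L\zeta_k$ is $y_t-N_j\zeta_k^{(j)}$ for a constant matrix $N_j$. Writing $F_j$ for the $j$-th block row of $F$, we get from (3.2)

$$y_t=N_j\zeta_k^{(j)}-F_jL\,\mathcal E_{k-1}+F_j\Delta_{k-1}+w_t .$$

Apply Lemma A.2(b) with $\mathcal G_k=\mathcal F_{kq+j-1}$, $d_k=F_j\Delta_{k-1}$ and $\nu_k=w_t$. The squared norms of the regressors up to time $T$ sum to at most $2r_T$. Summing (A.3) over $j$ gives

$$\sum_{t\le T}|\hat w_t-w_t|^2\le c\sum_{0\le k\le T/q}|\Delta_k|^2+O(\ell_T). \tag{4.2}$$

Together with (4.1), this proves (a).

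*Stage 3.* We have

$$y_t=\theta^*\varphi_t+d_t+w_t,\qquad d_t=\sum_{i=1}^qC_i(w_{t-i}-\hat w_{t-i}). \tag{4.3}$$

Lemma A.2(a), applied to Stage 2, gives $\sum_{t\le T}|\hat w_t|^2\le r_T$. Thus $\sum_{t\le T}|\varphi_t|^2\le(q+1)r_T$. Since $\mu_T<2\ell_T$, estimate (A.2) gives

$$V_T+\sum_{t\le T}\frac{|e_t|^2}{1+g_t}\le c\sum_{t\le T}|\hat w_t-w_t|^2+O(\ell_T), \tag{4.4}$$

which proves (b).

Finally, every unit vector $v$ satisfies

$$\lambda_T\le2v^\top P_T^{-1}v+2\sum_{t\le T}|\varphi_t-\varphi_t^0|^2. \tag{4.5}$$

The last sum is $O(\ell_T)$ by (a), and $\ell_T\le v^\top P_T^{-1}v$. Hence $\ell_T+\lambda_T\le c\,v^\top P_T^{-1}v$, and (c) follows from (b). ∎

### 4.2 Regret Bound for Control

**Theorem 4.2.** *Consider system (2.1) under (A1)–(A3), controlled by Algorithm 3.1. Almost surely,*

$$\mathrm{Reg}(T)=O(b_T\log T),\qquad \sum_{t\le T}(|y_t|^2+|u_t|^2)=O(T).$$

*In particular, the regret is $O(\log T)$ for sub-Gaussian noise, and $O(T^{2/\beta}\log T)=o(T)$ in general.*

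*Proof.* Theorem 4.1 holds under any feedback, so it applies here. Put $\xi_t=y_t-y_t^*-w_t$ and $\omega_t=b_t\log(e+t)$. The sequence $\omega_t$ is nondecreasing, is $O(t)$, and bounds $|w_s|^2$ for $1\le s\le t$. By (3.5),

$$\xi_t=e_t-\mu_{t-1}U_{t-1}J^\top P_{t-1}\varphi_t. \tag{4.6}$$

*Step 1: the controller has bounded gain.* By Theorem 4.1(c), $\theta_t$ is bounded. So are $H_t$ and $\hat\theta_t$. For a unit vector $v$, the Cauchy–Schwarz inequality and $V_t\le c\mu_t$ give

$$|B_1v|\le|H_tv|+|(\theta^*-\theta_t)Jv|\le c\,(v^\top H_tv)^{1/2}+c\,(v^\top Q_tv)^{1/2}.$$

As $B_1$ is invertible, the smallest eigenvalue of $H_t+Q_t$ is bounded away from zero. Thus $(\hat\theta_tJ)^{-1}$ is bounded, and (3.5) gives $|u_t|\le c(1+|\varphi'_{t+1}|)$.

By (A3), the Taylor coefficients of $B(z)^{-1}$ decay geometrically. Solving (2.1) for the input and using Cauchy–Schwarz, we find $\sigma\in(0,1)$ such that

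$$|u_{t-1}|^2\le c+c\sum_{s=1}^t\sigma^{t-s}(|y_s|^2+|w_s|^2). \tag{4.7}$$

Let $Z_t=\sum_{s=1}^t\sigma^{t-s}|y_s|^2$. The vector $\varphi'_{t+1}$ contains finitely many inputs up to time $t-1$, and outputs and residuals up to time $t$. By (4.7), Theorem 4.1(a) and the bound on $u_t$,

$$|\varphi_{t+1}|^2\le c\,(Z_t+\mu_t+\omega_t). \tag{4.8}$$

*Step 2: a bound on the tracking error.* Define

$$\delta_t=\frac{\mu_{t-1}|P_{t-1}\varphi_t|^2}{1+g_t}.$$

Since $\mu_{t-1}|P_{t-1}\varphi_t|^2\le g_t$, we have $\delta_t\le1$. Since $P_t^{-1}\succeq P_{t-1}^{-1}+\varphi_t\varphi_t^\top$, the Sherman–Morrison formula gives

$$\delta_t\le\mu_{t-1}\operatorname{tr}(P_{t-1}-P_t).$$

As $\operatorname{tr}(\mu_tP_t)\le D$, the $\delta_t$ sum to at most $D$ over any interval on which $\mu_{t-1}$ is constant. The penalties are powers of two, so

$$\sum_{t=s+1}^T\delta_t\le D\Big(1+\log_2\frac{\mu_T}{\mu_s}\Big),\qquad \sum_{t=1}^T\mu_{t-1}\delta_t\le2D\mu_T. \tag{4.9}$$

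Moreover,

$$g_t=\frac{g_t}{1+g_t}+\frac{g_t^2}{1+g_t}\le1+\frac{\delta_t|\varphi_t|^2}{\mu_{t-1}}.$$

By (4.3) and Theorem 4.1,

$$|e_t|^2\le2V_{t-1}g_t+2|d_t|^2\le c\mu_{t-1}(1+g_t).$$

The squared norm of the last term in (4.6) is at most $\mu_{t-1}g_t$. Therefore

$$|\xi_t|^2\le c\mu_{t-1}+c\,\delta_t|\varphi_t|^2. \tag{4.10}$$

*Step 3: growth of the signals.* We have $Z_t=\sigma Z_{t-1}+|\xi_t+y_t^*+w_t|^2$. By (4.8) and (4.10),

$$Z_t\le(\sigma+c\delta_t)Z_{t-1}+c(\mu_t+\omega_t).$$

Iterate this inequality, using $\sigma+c\delta_t\le\sigma e^{c\delta_t/\sigma}$ and (4.9). For an almost surely finite $\kappa\ge0$, we obtain

$$Z_T\le c\,(\mu_T+\omega_T)\sum_{s=1}^T\sigma^{T-s}\Big(\frac{\mu_T}{\mu_s}\Big)^{\kappa}. \tag{4.11}$$

First use only $\mu_s\ge1$. Then (4.8) and (4.11) give

$$r_T\le cT^2\ell_T^{\kappa+1}\le cT^2r_T^{1/2}.$$

Hence $r_T=O(T^4)$, and $\log(e+T)\le\mu_T\le c\log(e+T)$. It follows that $\mu_T/\mu_s\le c(1+T-s)$, so the sum in (4.11) is bounded. Consequently $Z_T=O(\omega_T)$, and (4.8) yields

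$$g_t\le|\varphi_t|^2/\mu_{t-1}=O(b_t). \tag{4.12}$$

*Step 4: summation.* By (4.6), (4.9) and Theorem 4.1(b),

$$\sum_{t\le T}\frac{|\xi_t|^2}{1+g_t}\le2\sum_{t\le T}\frac{|e_t|^2}{1+g_t}+2\sum_{t\le T}\mu_{t-1}\delta_t=O(\log T).$$

With (4.12), this proves the regret bound. Lemma A.1 gives $\sum_{t\le T}|w_t|^2=O(T)$, so $\sum_{t\le T}|y_t|^2=O(T)$. Summing (4.7) gives the bound on the inputs. ∎

### 4.3 Regret Bound for Prediction

**Theorem 4.3.** *Consider system (2.1) under (A1) and (A2), with adapted inputs of any dimension satisfying $|u_t|^2=O(b_t\log(e+t))$. Then, almost surely,*

$$\sum_{t\le T}|e_t|^2=O(b_T\ell_T).$$

*If the noise is sub-Gaussian and the output grows at most polynomially, this bound is $O(\log T)$.*

*Proof.* By (4.3), there is a constant matrix $\Phi$ such that $\varphi_{t+1}=\Phi\varphi_t+f_t$, where the nonzero blocks of $f_t$ are $u_t$, $d_t+w_t$ and $\hat w_t$. Theorem 4.1(a) gives $|f_t|^2=O(b_t\ell_t)$.

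By the Cayley–Hamilton theorem, there are constants $\gamma_i$ such that, for $t>D$,

$$\varphi_t=\sum_{i=1}^D\gamma_i\varphi_{t-i}+f_t',$$

where $f'_t$ is a fixed linear function of $f_{t-1},\dots,f_{t-D}$. We have $\varphi_{t-i}^\top P_{t-1}\varphi_{t-i}\le1$ and $P_{t-1}\preceq I/\ell_{t-1}$. Therefore

$$g_t^{1/2}\le\sum_i|\gamma_i|+|f'_t|\,\ell_{t-1}^{-1/2}=O(b_t^{1/2}).$$

The claim follows from Theorem 4.1(b). ∎

**Remark 4.4.** Consider a Gaussian state-space system of order at most $n=q$, in steady-state innovation form

$$\hat x_{t+1}=\mathsf A\hat x_t+\mathsf Bu_t+\mathsf Kw_t,\qquad y_t=\mathsf H\hat x_t+w_t.$$

Assume that $\rho(\mathsf A)\le1$, that $\bar{\mathsf A}=\mathsf A-\mathsf{KH}$ satisfies $\rho(\bar{\mathsf A})<1$, and that $|u_t|^2=O(\log t)$. Apply the Cayley–Hamilton theorem to $\hat x_{t+1}=\bar{\mathsf A}\hat x_t+\mathsf Bu_t+\mathsf Ky_t$. After the first $n$ steps, this gives (2.1) with $C(z)=\det(I-z\bar{\mathsf A})I$, which satisfies (A2). The output grows at most polynomially. Theorem 4.3 and Lemma A.1 then give, almost surely,

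$$\sum_{t\le T}\Big(|y_t-\theta_{t-1}\varphi_t|^2-|y_t-\mathsf H\hat x_t|^2\Big)=O(\log T).$$

### 4.4 Zeros on the Unit Circle

If $\det C$ vanishes on the unit circle, the series (3.3) diverges. Since the algorithm does not depend on the critic, we can analyze the same run with a sequence of critics.

**Theorem 4.5.** *Consider model (2.2) under (A1), and assume only that $\det C(z)\neq0$ for $|z|<1$. Almost surely on the event $\{\ell_T=o(T)\}$,*

$$\sum_{t\le T}|\hat w_t-w_t|^2=o(T).$$

*If in addition $\liminf_T\lambda_T/T>0$, then $\theta_T\to\theta^*$.*

*Proof.* Now $\rho(F)\le1$. Fix $\eta>0$, take $G$ from Lemma A.3, and put

$$\bar F=F-G,\qquad Y=\sum_{j\ge0}(\bar F^j)^\top\bar F^j,\qquad S=Y^{1/2}.$$

Then $\|SG\|^2\le\eta$ and $|S\bar F\Delta|^2=|S\Delta|^2-|\Delta|^2$. By (3.1),

$$SL\zeta_k=-S\bar FL\,\mathcal E_{k-1}+d_k+SW_k,\qquad d_k=S\bar F\Delta_{k-1}-SGW_{k-1},$$

so Lemma A.2(b) applies as before. Write $\Sigma_K=\sum_{k=1}^K|\Delta_k|^2$ and $\Sigma^Y_K=\sum_{k=1}^K|S\Delta_k|^2$.

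By (A.5), $\Delta_k=h_k-a_kW_k$, where $h_k$ is $\mathcal F_{(k-1)q}$-measurable and $a_k\in[0,1]$. Also, $\sum_{k\le K}a_k|W_k|^2=O(\ell_{Kq})$ by (A.1). Thus $\sum_{k\le K}|h_k|^2\le2\Sigma_K+O(\ell_{Kq})$, and Lemma A.1 gives

$$2\Big|\sum_{k<K}\Delta_k^\top\bar F^\top YGW_k\Big|\le\tfrac14\Sigma_K+O(\ell_{Kq}).$$

Expanding $|d_k|^2$ in (A.3) now yields

$$\Sigma_K^Y\le(1+\varepsilon)\Big(\Sigma_K^Y-\tfrac34\Sigma_K+\eta\sum_{k\le K}|W_k|^2\Big)+O(\ell_{Kq}).$$

Take $\varepsilon=1/(4\|Y\|)$, so that $\varepsilon\Sigma^Y_K\le\Sigma_K/4$. We obtain

$$\Sigma_K\le2\eta\sum_{k\le K}|W_k|^2+O(\ell_{Kq}).$$

The left side does not depend on $\eta$, and $\sum_{k\le K}|W_k|^2=O(K)$. Letting $\eta\downarrow0$ along a sequence gives $\Sigma_K=o(K)$ on the stated event.

Inequalities (4.2), (4.4) and (4.5) did not use (A2). They give, in turn, the first claim, $V_T=o(T)$, and $P_T^{-1}\succeq(\lambda_T/2-o(T))I$. The second claim follows. ∎

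## 5. A Worked Example

A standard example on which ELS fails (Ljung, Söderström and Gustavsson, 1975) is

$$y_t+0.9y_{t-1}+0.95y_{t-2}=w_t+1.5w_{t-1}+0.75w_{t-2}.$$

Here $C$ is stable, but $\operatorname{Re}C(e^{2\pi i/3})=-1/8$, so (1.1) is violated. Direct calculation gives

$$F=\begin{pmatrix}-3/4&-3/2\\9/8&3/2\end{pmatrix},\qquad F^\top Y_0F=\frac9{16}Y_0\quad\text{for}\quad Y_0=\begin{pmatrix}3&3\\3&4\end{pmatrix}.$$

In the Euclidean norm an error can more than double from one block to the next, since $\|F\|>2$. In the norm defined by $Y_0$, every error contracts by the factor $3/4$. By (3.4), Stage 1 benefits from this contraction without knowing $Y_0$. For Gaussian noise, Theorem 4.3 gives prediction regret $O(\log T)$.

## 6. Conclusions

The positive real condition is not needed for closed-loop learning with fixed memory. After blocking, the critic cancels from the least-squares update, and stability of the noise polynomial suffices. A logarithmically growing penalty then gives a self-tuning regulator whose regret has the optimal order.

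The results have several limitations. They concern Algorithm 3.1, and say nothing new about unmodified ELS. The bounds hold almost surely with path-dependent constants, whereas the cited bounds for Kalman prediction track the confidence level. We do not identify the best constant in front of $\log T$. The control theorem assumes a square minimum-phase plant with unit delay. Finally, for zeros on the unit circle we prove consistency only, and the optimal regret in that case is left open.

## Appendix A. Auxiliary Lemmas

### A.1 Martingale Estimates

The following is Lemma 2(iii) of Lai and Wei (1982), applied to each coordinate.

**Lemma A.1.** *Let $(\nu_k,\mathcal G_k)$ be a martingale difference sequence whose conditional moments of some order $\beta>2$ are uniformly bounded. Let the vectors $h_k$ and the scalars $a_k\in[0,1]$ be $\mathcal G_{k-1}$-measurable. Then, almost surely, for every $\varepsilon>0$,*

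$$\Big|\sum_{k\le K}h_k^\top\nu_k\Big|\le\varepsilon\sum_{k\le K}|h_k|^2+O(1),\qquad \sum_{k\le K}a_k|\nu_k|^2=O\Big(1+\sum_{k\le K}a_k\Big).$$

### A.2 Least Squares with a Perturbed Model

In the next lemma it is essential that the factor in front of the perturbation can be taken arbitrarily close to one. All sums run over $1\le k\le K$.

**Lemma A.2.** *Consider the routine (2.3)–(2.4).*

*(a) For arbitrary data, $\sum|\hat\nu_k|^2\le\sum|v_k|^2$.*

*(b) Suppose that $v_k=Mx_k+d_k+\nu_k$, where $M$ is constant, $x_k$ and $d_k$ are $\mathcal G_{k-1}$-measurable, $\mu_k$ is $\mathcal G_k$-measurable, and $\nu_k$ is as in Lemma A.1. Put*

$$e_k=v_k-\nu_k-M_{k-1}x_k,\qquad a_k=\frac{g_k}{1+g_k},\qquad \Lambda_K=\mu_K+\log\Big(1+\sum|x_k|^2\Big),$$

*and $V_K=\operatorname{tr}[(M_K-M)P_K^{-1}(M_K-M)^\top]$. Then, almost surely, for every $\varepsilon>0$,*

$$\sum a_k|\nu_k|^2=O(\Lambda_K), \tag{A.1}$$

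$$V_K+\sum\frac{|e_k|^2}{1+g_k}\le(1+\varepsilon)\sum|d_k|^2+O(\Lambda_K), \tag{A.2}$$

$$\sum|\hat\nu_k-\nu_k|^2\le(1+\varepsilon)\sum|d_k|^2+O(\Lambda_K). \tag{A.3}$$

*Proof.* Let $\mathcal J_k(N)=\mu_k\|N\|_F^2+\sum_{i\le k}|v_i-Nx_i|^2$. Completing the square gives

$$\mathcal J_k(N)=\min\mathcal J_k+\operatorname{tr}\big[(N-M_k)P_k^{-1}(N-M_k)^\top\big].$$

Since $\mu_k\ge\mu_{k-1}$,

$$\min\mathcal J_k\ge\min_N\big\{\mathcal J_{k-1}(N)+|v_k-Nx_k|^2\big\}=\min\mathcal J_{k-1}+\frac{|v_k-M_{k-1}x_k|^2}{1+g_k}.$$

Hence, for every $N$,

$$\operatorname{tr}\big[(N-M_K)P_K^{-1}(N-M_K)^\top\big]+\sum\frac{|v_k-M_{k-1}x_k|^2}{1+g_k}\le\mathcal J_K(N). \tag{A.4}$$

Taking $N=0$ proves (a).

For (b), note that $\det P_k^{-1}\ge(1+g_k)\det P_{k-1}^{-1}$ and $P_0=I$. Therefore

$$\sum a_k\le\sum\log(1+g_k)\le\log\det P_K^{-1}=O(\Lambda_K).$$

Lemma A.1 now gives (A.1).

Next take $N=M$ in (A.4) and expand the squares:

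$$V_K+\sum\frac{|e_k|^2}{1+g_k}\le\mu_K\|M\|_F^2+\sum|d_k|^2+\sum a_k|\nu_k|^2+2\sum\Big(d_k-\frac{e_k}{1+g_k}\Big)^{\!\top}\nu_k .$$

Both $e_k$ and $g_k$ are $\mathcal G_{k-1}$-measurable. By Lemma A.1, for any $\varepsilon'>0$ the last term is at most

$$\varepsilon'\sum\Big(|d_k|^2+\frac{|e_k|^2}{1+g_k}\Big)+O(1).$$

Choosing $\varepsilon'\in(0,1)$ with $(1+\varepsilon')/(1-\varepsilon')\le1+\varepsilon$ proves (A.2).

Finally,

$$\hat\nu_k-\nu_k=(1-a_k)e_k-a_k\nu_k. \tag{A.5}$$

By convexity, its squared norm is at most $(1-a_k)|e_k|^2+a_k|\nu_k|^2$. Since $1-a_k=1/(1+g_k)$, (A.3) follows from (A.1) and (A.2). ∎

### A.3 Small Stabilizing Gains

The last lemma is a standard fact from low-gain design. We include a proof.

**Lemma A.3.** *If $\rho(F)\le1$, then for every $\eta>0$ there is a matrix $G$ such that $\rho(F-G)<1$ and $\sum_{j\ge0}\|(F-G)^jG\|_F^2\le\eta$.*

*Proof.* A fixed real similarity splits $F$ into a stable block and a block whose eigenvalues all lie on the unit circle. It changes the sum by at most a constant factor. Take $G=0$ on the stable block. We may therefore assume that all eigenvalues of $F$ have modulus one.

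For $\gamma\in(0,1)$, define $X_\gamma\succ0$ by

$$X_\gamma^{-1}=\sum_{j\ge1}\gamma^j(F^{-j})^\top F^{-j}.$$

For $v\ne0$ the sequence $F^{-j}v$ does not tend to zero. Hence $v^\top X_\gamma^{-1}v\uparrow\infty$ as $\gamma\uparrow1$. By monotonicity and compactness this is uniform on the unit sphere, so $X_\gamma\to0$.

Write $X=X_\gamma$. The definition gives $F^\top X^{-1}F=\gamma(I+X^{-1})$, or equivalently $FX(I+X)^{-1}F^\top=\gamma X$. Set $G=FX(I+X)^{-1}$, so that $F-G=F(I+X)^{-1}$. Then

$$(F-G)X(F-G)^\top+GG^\top=FX(I+X)^{-1}F^\top=\gamma X.$$

Thus $\rho(F-G)\le\sqrt\gamma<1$. Also $GG^\top\preceq X-(F-G)X(F-G)^\top$, and telescoping gives $\sum_{j\ge0}\|(F-G)^jG\|_F^2\le\operatorname{tr}X$. This is at most $\eta$ when $\gamma$ is close enough to one. ∎
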